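# Epi-convergent Sparse Grid Scenario Generation for All Stages of a Multistage Stochastic Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Mehrotra proved that sparse grid scenarios are epi-convergent when only the first random stage is discretized and the exact recourse function has bounded mixed derivatives of order $r$. We discretize all $T$ stages by applying Smolyak's coefficients to the optimal values of product scenario trees. For $d$ independent random inputs, the method epi-converges if the objective is lower semicontinuous and the recourse functions have a common modulus of continuity $o(|\log s|^{1-d})$. This modulus cannot be weakened in general. Suppose instead that the recourse is unconstrained and strongly convex, and that the cost has mixed smoothness $r$ in the data and $rd$ derivatives in total. Then $K$ scenarios give error $O(K^{-r}(\log K)^{(d-1)(r+1)})$, the usual sparse grid bound for a single integral. The exponent $r$ is optimal for deterministic methods and does not depend on $T$. On the same class, every single scenario tree chosen independently of the cost has a worst-case exponent that tends to zero as $T$ grows.

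## 1 Introduction

In a multistage stochastic program, decisions alternate with observations. A decision $x_0$ is taken from a nonempty compact set $C_0\subset\mathbb R^{n_0}$. For $t=1,\dots,T$, a vector $\xi_t\in\mathbb R^{d_t}$ is observed and a recourse decision
$$x_t\in C_t(\xi_{[t]},x_{[t-1]})\subset\mathbb R^{n_t}$$
follows. Here $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, $x_{[t]}=(x_0,\dots,x_t)$, and $n_t=0$ is allowed. The total cost is $f(\xi,x)$.

Let $d=d_1+\dots+d_T$, and denote the scalar coordinates of $\xi$ by $\eta_1,\dots,\eta_d$. We assume that they are independent. The law $P_i$ of $\eta_i$ has a density on a closed interval $J_i$, possibly unbounded, and has finite moments of all orders. Put $\Xi=\prod_iJ_i$ and $P=\bigotimes_iP_i$. Section 3.2 explains how dependent data fit this setting.

For a product probability measure $\mu$ on $\Xi$, set $R_T^\mu=f$ and, for $t=T,\dots,1$,
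$$
\begin{aligned}
\rho_t^\mu(\xi_{[t]},x_{[t-1]})&=\inf\{R_t^\mu(\xi_{[t]},x_{[t]}):x_t\in C_t(\xi_{[t]},x_{[t-1]})\},\\
R_{t-1}^\mu(\xi_{[t-1]},x_{[t-1]})&=\int\rho_t^\mu(\xi_{[t]},x_{[t-1]})\,d\mu(\xi_t).
\end{aligned}\tag{1}
$$
Write $V^\mu=R_0^\mu$ and $F=V^P$. The problem is
$$z^*=\inf_{x_0\in C_0}F(x_0).\tag{$\mathcal P$}$$
If $\mu$ has finite support, then $V^\mu(x_0)$ is the optimal cost over nonanticipative policies on a scenario tree, with $x_0$ fixed.

## 2 Approximating the Problem using Scenarios

The standard discretization replaces $P$ by one scenario tree. Pennanen [14] proved epi-convergence for trees built from integration quadratures. The known accuracy guarantees for trees deteriorate with the horizon. For accuracy $\varepsilon$, the bound for conditional Monte Carlo sampling is of order $\varepsilon^{-2T}$ scenarios, up to logarithms (Shapiro [17]). Pflug and Pichler [15] obtain order $\varepsilon^{-d}$ for quantized trees in the nested distance.

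Chen and Mehrotra [2] introduced sparse grids for scenario generation. Their main result [2, Theorem 4.1] concerns a $T$-stage problem, but it discretizes only the integral over $\xi_1$. The function $\rho_1$, which contains all later expectations, is evaluated exactly and is assumed to have bounded mixed derivatives. For a single expectation, Chen, Mehrotra and Papp [3] established a rate of convergence, and Zhou and Hegland [20] showed that fine grids preserve convexity of smooth objectives. Sparse grid weights cannot simply be inserted into the multistage extensive form, because a scenario with negative weight rewards a bad recourse decision.

We use instead the combination technique of Griebel, Schneider and Zenger [6]. The closest earlier use is by Nobile and Vanzan [11]. They combine the solutions of tensor product discretizations of a control problem, so that each subproblem has positive weights. Their problem has no recourse decisions, and their complexity analysis assumes the decay of the mixed differences. Sparse tensor rules for two nested integrals appear in [5, 9]. For deeper nesting, multilevel Monte Carlo gives depth-independent exponents for nested expectations [19] and for conditional compositional optimization [16], but it does not exceed the Monte Carlo order $1/2$.

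Our main step is to prove that mixed differences decay through any number of alternating minimizations and expectations. To our knowledge, this gives the first bound of order $K^{-r}$, up to logarithms, for a fully discretized multistage program with mixed smoothness $r$. Section 3 describes the method, Section 4 proves convergence, and Section 5 shows by examples that the results are sharp.

## 3 Sparse Grid scenario generation algorithm

### 3.1 Smolyak's formula for scenario trees

Fix an integer $r\ge1$. For a function $g$ on $J_i$, let
$$\|g\|_{j,N}=\max_{0\le m\le j}\ \operatorname*{ess\,sup}_{s\in J_i}\,|g^{(m)}(s)|(1+|s|)^{-N}.$$
We use univariate rules $U_i^l$, $l=0,1,\dots$, with the following property.

**(Q)** $U_i^l$ is a probability measure on $J_i$ with $O(2^l)$ atoms. For every $N\ge0$ there is $\gamma_N$ such that
$$\Big|\int g\,d(U_i^l-P_i)\Big|\le\gamma_N2^{-jl}\|g\|_{j,N},\qquad j\in\{1,r\}.$$

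For the uniform law on $[0,1]$, the Gauss–Legendre and Clenshaw–Curtis rules satisfy (Q) by Jackson's theorem. Appendix A constructs such rules for every $P_i$ allowed here.

Applying (Q) to polynomials shows that each moment of $U_i^l$ is bounded uniformly in $l$. Applying it to Lipschitz functions gives, for the Wasserstein distance,
$$W_1(U_i^l,P_i)\le\gamma_*2^{-l}.\tag{2}$$

For $l\in\mathbb N_0^d$, let $V_l=V^\mu$ with $\mu=\bigotimes_iU_i^{l_i}$. Set $V_l=0$ if some $l_i<0$, and write $|l|=\sum_il_i$. Define
$$\Delta_lV=\sum_{e\in\{0,1\}^d}(-1)^{|e|}V_{l-e}$$
and
$$F_q=\sum_{|l|\le q}\Delta_lV=\sum_{q-d<|l|\le q}c_lV_l,\qquad c_l=(-1)^{q-|l|}\binom{d-1}{q-|l|}.\tag{3}$$
The second equality is Smolyak's identity [18], which holds for any family indexed by $\mathbb N_0^d$.

Let $K$ be the total number of leaves of the trees in the last sum, counted with repetition. For $q\ge1$,
$$\sum_l|c_l|\le Cq^{d-1},\qquad K\le C2^qq^{d-1}.\tag{4}$$

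### 3.2 Transformation of the data process

Suppose the observed data are $\zeta_t=g_t(\xi_{[t]})$, where $g_t$ is invertible in $\xi_t$. The time series models in [2, Section 3.2] have this form. Then $\zeta$ and $\xi$ carry the same information at each stage, and we absorb $g$ into the cost and the constraints. The hypotheses below apply to the resulting problem. Gaussian innovations can be used directly, without a map to the unit cube.

### 3.3 The algorithm

1. Choose rules satisfying (Q) and a level $q\ge1$.
2. For each $l$ with $q-d<|l|\le q$, form the product tree $\bigotimes_iU_i^{l_i}$.
3. Minimize $F_q=\sum_lc_lV_l$ over $C_0$, and denote the infimum by $z_q$.

The scenarios are the points of the $d$-dimensional sparse grid. All trees share $x_0$, but each has its own recourse decisions. Each tree has positive probabilities, so its recourse problem is convex whenever the original one is. For $T=1$, $F_q$ is the sparse grid sum of $\rho_1$ used in [2].

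## 4 Epi-convergence

**Definition 4.1** The sequence $F_q$ *epi-converges* to $F$ on $C_0$ if the following holds at each $x\in C_0$. Every sequence $x^q\to x$ in $C_0$ satisfies $\liminf F_q(x^q)\ge F(x)$, and some such sequence satisfies $\limsup F_q(x^q)\le F(x)$.

Let $\mathcal M$ be the set of product measures whose $i$-th factor belongs to $\{P_i,U_i^0,U_i^1,\dots\}$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We consider two alternative hypotheses.

**(A)** There is a modulus $\omega$ with the following property. For every $\mu\in\mathcal M$, every $t$ and every feasible history $(\xi_{[t-1]},x_{[t-1]})$, the function $\xi_t\mapsto\rho_t^\mu(\xi_{[t]},x_{[t-1]})$ is finite and has modulus of continuity $\omega$ in the $\ell^1$ norm.

For the second hypothesis, let $k\ge0$ be an integer and put $y=(x_1,\dots,x_T)$. If $k=0$, let $w=y$ and regard $x_0\in C_0$ as a parameter. If $k\ge1$, let $w=(x_0,y)$, with $f$ defined for all $x_0\in\mathbb R^{n_0}$.

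**(B$_k$)** $C_t=\mathbb R^{n_t}$ for $t\ge1$. The cost is continuous in $(\xi,w)$, and $f-\frac\kappa2|y|^2$ is convex in $y$ for some $\kappa>0$. The weak derivatives of $f$ satisfy
$$|\partial_\xi^b\partial_w^cf|\le L(1+|\xi|+|w|)^N\quad\text{whenever }\max_ib_i\le r\text{ and }|b|+|c|\le rd+k.\tag{5}$$
The constants $\kappa,L,N$ do not depend on $x_0$.

Let $\mathcal W_d^r$ denote the functions on $\Xi$ whose derivatives $\partial^b$, $\max_ib_i\le r$, are bounded. For $k=0$, the derivatives in (5) are those that the chain rule produces when $f(\xi,x_0,y(\xi))$ is differentiated along a policy in $\mathcal W_d^r$. No smoothness of the value functions is assumed.

The key estimate says that the effects of perturbing several marginals multiply, although the marginals belong to different stages.

**Proposition 4.1** *Assume (Q) and (B$_k$). Let $\mu^0,\mu^1\in\mathcal M$ and $S\subset\{1,\dots,d\}$. For $i\in S$, let $\varepsilon_i>0$ satisfy*
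$$\Big|\int g\,d(\mu_i^1-\mu_i^0)\Big|\le2^{r+1}\gamma_N\,\varepsilon_i\|g\|_{r,N}\quad\text{for all }g\text{ and }N.\tag{6}$$
*For $e\in\{0,1\}^S$, let $\mu(e)$ have factors $\mu_i^{e_i}$ for $i\in S$ and $\mu_i^0$ otherwise. Then*
$$\Big|\sum_{e\in\{0,1\}^S}(-1)^{|e|}V^{\mu(e)}\Big|\le C\prod_{i\in S}\varepsilon_i\quad\text{on }C_0.\tag{7}$$
*If $k\ge1$, the same bound holds for the $W^{k,\infty}$ norm on any fixed ball in $\mathbb R^{n_0}$. The constant does not depend on $\mu^0$, $\mu^1$ or the $\varepsilon_i$.*

**Proof:** Call a function *regular* if it is $C^\infty$ up to the boundary of its domain and each of its derivatives has polynomial growth. In Steps 1–4 we assume that $f$ is regular, and obtain constants that depend on $f$ only through $\kappa,L,N$. Step 5 removes this assumption.

*Step 1: interpolating the measures.* For $i\in S$ put
$$\mu_i(\sigma_i)=\mu_i^0+\frac{\sigma_i}{\varepsilon_i}(\mu_i^1-\mu_i^0),\qquad0\le\sigma_i\le\varepsilon_i,$$
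and use $\mu_i^0$ for $i\notin S$. These are probability measures with uniformly bounded moments. Run recursion (1) with these measures, integrating one coordinate at a time. Each intermediate function depends on the $\sigma_i$ of the coordinates already integrated, on the remaining $\eta_i$, and on the remaining decisions.

For a multi-index $\alpha=(a,b,c)$ in the variables $(\sigma,\eta,w)$, define the weight
$$\langle\alpha\rangle=r|a|+|b|+|c|.$$
Put $M=rd+k$. Call $\alpha$ *admissible* if all $a_i\le1$, all $b_i\le r$, and $\langle\alpha\rangle\le M$. Call a regular function $u$ *tame* if
$$|\partial^\alpha u|\le C(1+|\eta|+|w|)^{N'}\quad\text{for all admissible }\alpha,$$
where $C$ and $N'$ do not depend on the measures, on the $\varepsilon_i$, or on $x_0$ when $k=0$.

By (5), $f$ is tame. We show that both operations in (1) preserve tameness and $\kappa$-strong convexity in the remaining recourse variables.

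*Step 2: integration.* Let $u$ be tame, depending on $\eta_i$ and not on $\sigma_i$, and let $\tilde u=\int u\,d\mu_i(\sigma_i)$. Differentiation under the integral shows that $\tilde u$ is regular. Strong convexity is preserved because we integrate against a probability measure.

Let $\alpha$ be admissible for $\tilde u$. If $\alpha$ contains no $\sigma_i$ derivative, then $\partial^\alpha\tilde u=\int\partial^\alpha u\,d\mu_i(\sigma_i)$, and the moment bounds give the required estimate. This case also covers $i\notin S$.

Otherwise write $\partial^\alpha=\partial_{\sigma_i}\partial^{\alpha'}$. Then
$$\partial^\alpha\tilde u=\varepsilon_i^{-1}\int\partial^{\alpha'}u\,d(\mu_i^1-\mu_i^0).$$
By (6), this is bounded by $2^{r+1}\gamma_{N'}\|\partial^{\alpha'}u\|_{r,N'}$, with the norm taken in $\eta_i$. The norm involves only $\partial_{\eta_i}^j\partial^{\alpha'}u$ for $j\le r$. These derivatives have weight $\langle\alpha\rangle-r+j\le M$, and $\alpha'$ contains no $\eta_i$ derivative, so they are admissible. Hence $\tilde u$ is tame.

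*Step 3: minimization.* Let $u(p,z)$ be tame and $\kappa$-strongly convex in the remaining recourse variables. Here $z=x_t$, and $p$ collects the other variables. Put $v(p)=\min_zu(p,z)$. Partial minimization preserves $\kappa$-strong convexity in the other recourse variables.

The minimizer $z(p)$ is unique, and it is smooth by the implicit function theorem. Moreover,
$$|z(p)|\le\kappa^{-1}|\nabla_zu(p,0)|,\qquad\|H^{-1}\|\le\kappa^{-1},\qquad H=\nabla_z^2u(p,z(p)).\tag{8}$$
For $\alpha\ne0$, apply $\partial^\alpha$ to the identity $\nabla_zu(p,z(p))=0$. By the chain rule, $H\partial^\alpha z$ is a fixed linear combination of terms
$$(\partial_p^\beta\nabla_z^{j+1}u)(p,z(p))\,[\partial^{\alpha_1}z,\dots,\partial^{\alpha_j}z],\qquad\beta+\alpha_1+\dots+\alpha_j=\alpha,\tag{9}$$
in which every $\alpha_m$ differs from $0$ and from $\alpha$.

Suppose $\alpha$ is admissible and $\langle\alpha\rangle\le M-1$. Then $\beta\le\alpha$ and $\langle\beta\rangle+j+1\le\langle\alpha\rangle+1\le M$. So only admissible derivatives of $u$ occur in (9). By (8) and induction on $|\alpha|$, every such $\partial^\alpha z$ has a uniform polynomial bound.

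Now consider $v$. It has a uniform polynomial bound by (8). Let $\alpha\ne0$ be admissible, and write $\alpha=\alpha'+\iota$ with $|\iota|=1$. Then $\langle\alpha'\rangle\le M-1$. The envelope identity $\partial^\iota v=(\partial_p^\iota u)(p,z(p))$ shows that $\partial^\alpha v$ is a fixed linear combination of terms
$$(\partial_p^{\beta+\iota}\nabla_z^ju)(p,z(p))\,[\partial^{\alpha_1}z,\dots,\partial^{\alpha_j}z],\qquad\beta+\alpha_1+\dots+\alpha_j=\alpha',\quad\alpha_m\ne0.$$
Here $\beta+\iota\le\alpha$ and $\langle\beta+\iota\rangle+j\le\langle\alpha\rangle$, so the derivative of $u$ is admissible. The derivatives of $z$ were bounded above. The same formulas, applied to arbitrary $\alpha$ with nonuniform constants, show that $v$ is regular. Hence $v$ is tame.

*Step 4: conclusion for regular costs.* The final function $V(\sigma,x_0)$ is tame. The derivative $\big(\prod_{i\in S}\partial_{\sigma_i}\big)\partial_{x_0}^cV$ with $|c|\le k$ has weight at most $rd+k$. It is therefore uniformly bounded on bounded sets of $x_0$. Integrating it over $\prod_{i\in S}[0,\varepsilon_i]$ gives (7) and the bound on the derivatives.

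*Step 5: general costs.* Let $\varphi$ be a smooth probability density with compact support in $\operatorname{int}\Xi\times\mathbb R^{\dim w}$. For $0<\delta\le1/2$ put
$$f_\delta(\xi,w)=\int f\big((1-\delta)\xi+\delta\xi',\,w+\delta w'\big)\,\varphi(\xi',w')\,d\xi'\,dw'.$$
Then $f_\delta$ is regular and satisfies (B$_k$) with constants independent of $\delta$. Since (5) includes all first derivatives,
$$|f_\delta-f|\le C\delta(1+|\xi|+|w|)^{N+1}.$$

We claim that at each step of (1), the functions obtained from $f$ and $f_\delta$ are continuous, have polynomial growth uniformly in $\delta$, and differ by at most $\delta$ times a fixed polynomial. Integration preserves these properties.

For minimization, note that a $\kappa$-strongly convex function bounded in absolute value by $B$ on the unit ball has its minimizer in the ball of radius $2B/\kappa$. Thus both minimizers grow at most polynomially. The two minima differ by at most the larger of the differences of the two functions at these minimizers. This proves the claim.

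Consequently each $V^{\mu(e)}$ is the locally uniform limit of its mollified counterparts. The bounds of Step 4 pass to the limit, with derivatives understood weakly. □

**Theorem 4.1** *Assume (Q), and let $\delta_q=\sup_{C_0}|F_q-F|$.*

1. *Under (A),*
$$\delta_q\le Cq^{d-1}\omega(2^{-q/d}).$$
2. *Under (B$_k$),*
$$\delta_q\le Cq^{d-1}2^{-rq}\le C'K^{-r}(1+\log K)^{(d-1)(r+1)}.\tag{10}$$
*If $k\ge1$, the same bound holds for the $W^{k,\infty}$ norm of $F_q-F$ on any fixed ball. The constants depend on $f$ only through $\kappa,L,N$.*
3. *Let $F$ be lower semicontinuous on $C_0$. Assume either (B$_k$), or (A) with*
$$\omega(s)=o(|\log s|^{1-d})\quad\text{as }s\downarrow0.\tag{11}$$
*Then $F_q$ epi-converges to $F$ on $C_0$, and $|z_q-z^*|\le\delta_q\to0$. If $x^q\in C_0$ and $F_q(x^q)-z_q\to0$, then every cluster point of $(x^q)$ solves $(\mathcal P)$.*

**Proof:** *Part 1.* Suppose $\mu,\mu'\in\mathcal M$ differ only in coordinate $i$, which belongs to stage $t$. Then $\rho_t^\mu=\rho_t^{\mu'}$. Couple $\mu_i$ and $\mu_i'$ optimally. By (A) and Jensen's inequality,
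$$|R_{t-1}^\mu-R_{t-1}^{\mu'}|\le\omega\big(W_1(\mu_i,\mu_i')\big)$$
on all feasible histories. Infima and integrals against probability measures do not increase uniform distances. Hence the same bound holds for $|V^\mu-V^{\mu'}|$.

Let $m=\lfloor q/d\rfloor$ and $\mathbf m=(m,\dots,m)$, and let $\wedge$ denote the componentwise minimum. Change one coordinate at a time, and use (2) and the concavity of $\omega$. This gives, for every $l$,
$$|V_l-V_{l\wedge\mathbf m}|\le C\omega(2^{-q/d}),\qquad|V_{\mathbf m}-F|\le C\omega(2^{-q/d}).$$

The mixed differences of the family $l\mapsto V_{l\wedge\mathbf m}$ vanish unless $l\le\mathbf m$. All such $l$ satisfy $|l|\le q$. Applying (3) to this family and telescoping gives $\sum_lc_lV_{l\wedge\mathbf m}=V_{\mathbf m}$. Therefore
$$F_q-F=\sum_lc_l(V_l-V_{l\wedge\mathbf m})+(V_{\mathbf m}-F),$$
and (4) finishes Part 1.

*Part 2.* Fix $l$ and let $S=\{i:l_i\ge1\}$. For $i\in S$ take $\mu_i^1=U_i^{l_i}$, $\mu_i^0=U_i^{l_i-1}$ and $\varepsilon_i=2^{-rl_i}$. Use $U_i^0$ in the other coordinates. Condition (6) follows from (Q), so Proposition 4.1 gives
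$$\|\Delta_lV\|\le C2^{-r|l|}.$$
Here the norm is the supremum on $C_0$ or, for $k\ge1$, the $W^{k,\infty}$ norm on a ball containing $C_0$.

Next apply the proposition $d$ times with $|S|=1$, replacing $U_i^m$ by $P_i$. This gives $\|V_{\mathbf m}-F\|\le C2^{-rm}$ for every $m$. Since $V_{\mathbf m}=\sum_{l\le\mathbf m}\Delta_lV$, the absolutely convergent series $\sum_l\Delta_lV$ has sum $F$. Thus
$$\|F-F_q\|\le C\sum_{j>q}(j+1)^{d-1}2^{-rj}\le Cq^{d-1}2^{-rq}.$$
The function $s^{-r}(1+\log s)^{(d-1)(r+1)}$ is nonincreasing on $[1,\infty)$ up to a constant factor. At $s=C2^qq^{d-1}$ it has order $q^{d-1}2^{-rq}$. With (4), this proves (10).

*Part 3.* In either case $\delta_q\to0$, and clearly $|z_q-z^*|\le\delta_q$. If $x^q\to x$, then
$$\liminf F_q(x^q)=\liminf F(x^q)\ge F(x).$$
The constant sequence gives the other inequality in Definition 4.1. Finally, approximate minimizers satisfy $F(x^q)\le z^*+2\delta_q+o(1)$. Lower semicontinuity makes their cluster points optimal. □

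To recover the theorem of [2], take $T=1$ and $n_1=0$, and let $f$ be the first-stage cost combined with the exact recourse function. Then (B$_0$) says exactly that $f(\cdot,x_0)$ is bounded in $\mathcal W_d^r$ on the cube, uniformly in $x_0$. The proof in [2] uses this uniformity and the continuity of $F$. So, for rules satisfying (Q), Theorem 4.1 contains that result.

Part 1 shows that mixed derivatives are unnecessary for consistency. For a single integral, convergence of Smolyak rules under isotropic smoothness is known [12], and (11) is a condition of the classical Dini–Lipschitz type.

**Corollary 4.1** *Let $f$ be Lipschitz in $(\xi,x)$ and let*
$$C_t=\{x_t\ge0:A_tx_t=b_t(\xi_{[t]})-B_tx_{t-1}\},$$
*with $b_t$ Lipschitz and $A_t,B_t$ fixed. Assume complete recourse, meaning that each $A_t$ maps the nonnegative orthant onto its whole target space. If $F$ is finite, then $F_q$ epi-converges to $F$ and $\delta_q=O(q^{d-1}2^{-q/d})$.*

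**Proof:** By Hoffman's bound [8], each $C_t$ is Lipschitz in the Hausdorff distance. We argue by backward induction. Suppose that the $R_t^\mu$, $\mu\in\mathcal M$, have a common Lipschitz constant and that each differs from $R_t^P$ by a bounded function.

Then $\rho_t^P$ is either Lipschitz or identically $-\infty$. The latter would force $F\equiv-\infty$. Hence all $\rho_t^\mu$ are finite, have a common Lipschitz constant, and differ from $\rho_t^P$ by bounded functions. Integration and (2) give the induction hypothesis at $t-1$. Thus (A) holds with a linear modulus, and $F$ is Lipschitz. □

This covers multistage linear programs with fixed costs, complete recourse and random right-hand sides. Even for two stages, their recourse functions generally lack the mixed derivatives invoked in [2, Corollary 4.2]. An example is $(\eta_1-\eta_2)^+$; see also [7].

**Corollary 4.2** *Let $X^*$ be the solution set of $(\mathcal P)$.*

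1. *Assume (B$_1$) and $F(x)\ge z^*+\lambda\operatorname{dist}(x,X^*)^2$ on $C_0$ for some $\lambda>0$. Then every minimizer $x^q$ of $F_q$ on $C_0$ satisfies $\operatorname{dist}(x^q,X^*)=O(q^{d-1}2^{-rq})$.*
2. *Assume (B$_2$), and let $F$ be strongly convex on a ball containing $C_0$. Then $F_q$ is convex on that ball for all large $q$.*

**Proof:** Let $x^*\in X^*$ be nearest to $x^q$. Then
$$\lambda|x^q-x^*|^2\le(F-F_q)(x^q)-(F-F_q)(x^*)\le Cq^{d-1}2^{-rq}|x^q-x^*|.$$
For the second statement, the weak Hessian of $F_q-F$ tends to zero in $L^\infty$. □

Inequality constraints can be included through barriers, a regularization suggested in [2, Section 3.3]. The proof of the next result is in Appendix B.

**Corollary 4.3** *Let $\Xi$ be compact and fix $\tau>0$. Let the initial cost be linear, and let stage $t\ge1$ have cost*
$$c_t(\xi_{[t]})^\top x_t-\tau\sum_j\log s_{tj},\qquad s_t=b_t(\xi_{[t]})-B_tx_{t-1}-A_tx_t>0,$$
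*where the entries of $b_t$ and $c_t$ lie in $\mathcal W_d^r$. Suppose there are compact convex sets $X_0\supset C_0$, $X_1,\dots,X_T$ and a number $\bar s>0$ with the following property. For every $\xi$ and every $x_{t-1}\in X_{t-1}$, the set $\{x_t:s_t\ge0\}$ lies in $X_t$ and contains a point whose slacks are all at least $\bar s$. Then (10) holds, with constants depending on $\tau$.*

## 5 Examples

### 5.1 A quadratic model that no single tree approximates as fast

Let $T\ge2$, $n_0=0$ and $d_t=n_t=1$, with $\xi$ uniform on $[0,1]^T$. Let $\mathcal U$ be the set of smooth functions $u$ on $[0,1]$ with $\int u=0$ and $|u^{(j)}|\le1$ for $0\le j\le r$. Consider the costs
$$f_{1,u}=\tfrac12|y|^2+u(\xi_1),\qquad f_{t,u}=\tfrac12|y|^2-x_{t-1}u(\xi_t)\quad(2\le t\le T),\qquad u\in\mathcal U.\tag{12}$$
They satisfy (B$_0$) with common constants, and all have $z^*=0$. By Theorem 4.1, the sparse grid method reaches accuracy $\varepsilon$ on all of them with $\varepsilon^{-1/r}$ scenarios, up to logarithms.

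A *scenario tree* here is any finite rooted tree with all leaves at depth $T$. Each nonroot node carries a value in $[0,1]$, a positive conditional probability and a decision. Different nodes may branch differently.

**Theorem 5.1** *Let $0<\varepsilon\le1$. If one scenario tree with $K$ leaves has optimal value error at most $\varepsilon$ for every cost in (12), then*
$$K\ge c\,\varepsilon^{-\frac1r-\frac{T-1}{2r+1}}.$$
*If a random tree, whose law does not depend on the cost, has expected absolute error at most $\varepsilon$ for every cost in (12), then*
$$\mathbb EK\ge c\,\varepsilon^{-\frac{T+1}{2r+1}}.$$
*Here $c>0$ depends only on $r$ and $T$.*

**Proof:** Let $\pi(v)$ be the probability of reaching node $v$, and let $m_v(u)$ be the conditional mean of $u$ over the children of $v$. The optimal value on the tree is $m_{\rm root}(u)$ for $f_{1,u}$. For $f_{t,u}$ with $t\ge2$, it is
$$-\tfrac12\sum_{\operatorname{depth}v=t-1}\pi(v)\,m_v(u)^2.\tag{13}$$

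We use Bakhvalov's device [1] of bumps with random signs. Fix a smooth $\psi$ supported in $(-1,2)$, with $0\le\psi\le1$ and $\psi=1$ on $[0,1]$. For an integer $n\ge1$ and $0\le j<n$, let
$$\phi_j(s)=\psi(ns-j)-\int_0^1\psi(ns'-j)\,ds'.$$
The subtracted constant is at most $3/n$, and at most three bumps overlap. Hence there is $c_r>0$ such that
$$u_\sigma=c_rn^{-r}\sum_j\sigma_j\phi_j\in\mathcal U\quad\text{for all }\sigma\in\{-1,1\}^n.$$

Call a child *heavy* if its conditional probability is at least $6/n$. For a fixed node $v$, let $h(v)$ be the total conditional probability of its heavy children. Let $h_j$ be the part of $h(v)$ located in the $j$-th of the $n$ equal cells of $[0,1]$. If $h_j>0$, then $h_j\ge6/n$ and $m_v(\phi_j)\ge h_j-3/n\ge h_j/2$. Therefore
$$\sum_j|m_v(\phi_j)|\ge\frac{h(v)}2,\qquad\sum_jm_v(\phi_j)^2\ge\frac{3h(v)}{2n}.\tag{14}$$

Let $H_t$ be the probability that step $t$ of a path drawn from the tree is heavy. For $t\ge2$, average (13) over independent uniform signs and over the tree. By (14),
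$$\varepsilon\ge\tfrac34c_r^2\,n^{-2r-1}\,\mathbb EH_t.$$
For $t=1$ and a deterministic tree, choose $\sigma_j$ to be the sign of $m_{\rm root}(\phi_j)$. This gives
$$\varepsilon\ge\tfrac12c_rn^{-r}H_1.$$
For $t=1$ and a random tree, Khintchine's inequality and $H_1^{1/2}\ge H_1$ give
$$\varepsilon\ge\tfrac12c_rn^{-r-1/2}\,\mathbb EH_1.$$

We may assume that $\varepsilon$ is small, since $K\ge1$. We may also use a different value $n=\nu_t$ at each stage. Choose $\nu_t\asymp\varepsilon^{-1/(2r+1)}$ for $t\ge2$. Choose $\nu_1\asymp\varepsilon^{-1/r}$ in the deterministic case and $\nu_1\asymp\varepsilon^{-2/(2r+1)}$ in the random case. With small enough constants, $\mathbb EH_t\le1/(2T)$ for every $t$.

The leaves whose paths have no heavy step then carry expected total probability at least $1/2$. Each has probability less than $\prod_t(6/\nu_t)$. Hence $\mathbb EK\ge\frac12\prod_t(\nu_t/6)$, which gives both bounds. □

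For $n_0=0$, a convex combination of tree values is again a tree value: merge the roots. Thus the negative coefficients in (3) are necessary for the rate (10) when $T\ge2$.

The exponent $r$ in (10) is also optimal, by the classical argument of [1]. Suppose a deterministic method inspects the cost $\frac12|y|^2$ at $K$ scenarios. There is a smooth $u\ge0$ that vanishes near their first coordinates, with $|u^{(j)}|\le1$ for $j\le r$ and $\int u\ge cK^{-r}$. The method cannot distinguish this cost from $\frac12|y|^2+u(\xi_1)$, although the optimal values differ by $\int u$.

### 5.2 A model at the continuity threshold

**Proposition 5.1** *Let $d\ge2$, $T=1$, $n_1=0$ and $C_0=[0,1]$, with $\xi$ uniform on the unit cube. Let $U_i^l$ be the composite midpoint rule with $2^l$ nodes, which satisfies (Q) with $r=1$. If a modulus $\omega$ violates (11), there is a continuous cost satisfying (A) for which $z^*=0$ and $\liminf z_q<0$.*

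**Proof:** The nodes of $U_i^l$ are the odd multiples of $2^{-l-1}$. So the product grids in (3) are disjoint, and distinct nodes are at $\ell^1$ distance at least $2^{-q-1}$.

Let $Z_q$ be the union of the grids with $c_l>0$, and put $g_q(\xi)=\omega(\operatorname{dist}_1(\xi,Z_q))$. By subadditivity, $g_q$ has modulus $\omega$. The set $Z_q$ contains a grid with all $l_i\ge\lfloor q/d\rfloor$, so $\sup g_q\to0$.

Define $f(\xi,0)=0$ and $f(\xi,1/q)=g_q(\xi)$, and interpolate linearly in $x_0$. Then $f$ is continuous and nonnegative, satisfies (A), and has $z^*=0$. In $F_q(1/q)$, the grids with positive coefficients contribute zero. Keeping only the grids with $|l|=q-1$ gives
$$z_q\le F_q(1/q)\le-(d-1)\binom{q+d-2}{d-1}\,\omega(2^{-q-1}).$$
Since $\omega$ is monotone and violates (11), the right side has negative lower limit. □

### 5.3 Discussion of the examples

Under (B$_k$), the horizon enters (10) only through the constant and the power of the logarithm. For a single tree, Theorem 5.1 shows that it enters the algebraic exponent.

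The fast rate needs the smoothness and strong convexity in (B$_k$), or a fixed barrier parameter. For nonsmooth linear programs we prove only the bound of Corollary 4.1, which is of order $K^{-1/d}$ up to logarithms. Also, $K$ measures the total size of the tree problems needed to evaluate $F_q$. It does not measure the effort of minimizing $F_q$, which can be nonconvex outside the setting of Corollary 4.2.

## Appendix A: Univariate rules satisfying (Q)

We use a graded mesh, in the spirit of Dũng and Nguyen [4]. Let $n=2^l$. For each integer $-n\le m<n$, divide $[m,m+1)$ into $\lceil n/(1+|m|)^2\rceil$ equal pieces. On each piece $I$ of positive probability, replace the restriction of $P_i$ by its $r$-point Gauss rule. Move the mass outside $[-n,n)$ to a fixed point of $J_i$. The result is a probability measure on $J_i$ with $O(n)$ atoms.

Let $j\in\{1,r\}$. Each Gauss rule has positive weights and is exact for degrees below $j$. By Taylor's theorem, its error is at most $2P_i(I)|I|^j\operatorname{ess\,sup}_{I\cap J_i}|g^{(j)}|$. Since $|I|\le(1+|m|)^2/n$, these errors sum to at most
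$$Cn^{-j}\|g\|_{j,N}\,\mathbb E(1+|\eta_i|)^{N+2j}.$$
The moved mass contributes at most
$$C\|g\|_{j,N}\,\mathbb E\big[(1+|\eta_i|)^N\mathbf 1_{\{|\eta_i|\ge n\}}\big]\le C'n^{-j}\|g\|_{j,N}.$$
This proves (Q).

## Appendix B: Proof of Corollary 4.3

For $\mu\in\mathcal M$, let $G_t^\mu(\xi_{[t]},x_t)$ be the expected optimal cost of the stages after $t$, with $G_T^\mu=0$. By backward induction, $G_t^\mu$ is convex in $x_t\in X_t$ and bounded uniformly in $\mu$ and $\xi$. The lower bound holds because the slacks are bounded above. The upper bound follows by choosing a point with slacks at least $\bar s$.

Let $D$ bound the oscillation of $c_t^\top x_t+G_t^\mu$ on $X_t$. The barrier forces the stage-$t$ minimum to be attained at a point with positive slacks $s_{tj}$. Move from this point toward a point with slacks $s'_{tj}\ge\bar s$. Optimality and convexity give
$$\tau\sum_j\big(s'_{tj}/s_{tj}-1\big)\le D.$$
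Hence $s_{tj}\ge\tau\bar s/(D+\tau m_t)$, where $m_t$ is the number of stage-$t$ constraints. (This is the standard interior bound for barrier minimizers; compare [10].) So all optimal slacks lie in an interval $(\theta,1/\theta)$ that does not depend on $\mu$, $\xi$ or the history.

Choose a smooth function $\chi$ on $\mathbb R$ that equals $-\log$ on $[\theta,1/\theta]$, with $\chi''$ positive everywhere and constant outside a compact interval. Replace $-\log$ by $\chi$ and drop the constraints. Each $A_t$ is injective, because its polyhedron is nonempty and bounded. Therefore the map $y\mapsto(s_1,\dots,s_T)$ has injective linear part, and the new cost is strongly convex in $y$. The chain rule gives (5) with $k=0$.

Finally, the two problems have the same cost-to-go functions on the sets $X_t$. Indeed, suppose they agree at stage $t$. The two stage objectives then coincide near the barrier minimizer. This point is a local, hence global, minimizer of the modified convex objective [13], so the cost-to-go functions also agree at stage $t-1$. Thus $F$ and all $V_l$ are unchanged on $C_0$, and Theorem 4.1 applies. □
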